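\documentclass[aps,prx,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Absence of aging in associative networks with bistable self-interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient dynamics in a mean-field glass typically ages: in a large system it drifts ever more slowly and never settles. It is therefore unclear whether the attractors seen in simulations of overloaded associative networks are reached in a time independent of network size. We prove that Hebbian self-interactions can remove aging altogether. We consider deterministic $\tanh$ units of gain $g$, coupled by the Amari-Hopfield matrix of random binary patterns at load $\alpha$, with its diagonal retained. The initial state is a stored pattern with independent bit flips, and the number of units tends to infinity before time does. Whenever $g\alpha>1$, so that an isolated unit is bistable, the activity converges in mean square to a fixed point. The mean number of switches per unit is finite, the bulk of the Hessian spectrum becomes nonnegative, and the fixed point overlaps the pattern whenever the cue does. This holds at every load and assumes neither convexity nor replica symmetry. The proof shows that the single-unit dynamics of this frustrated network is cooperative, and that switching has a positive average energy cost however slowly it takes place.
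\end{abstract}

\maketitle

\section{Introduction}

An associative memory works by coming to rest. Hebbian learning shapes an energy landscape, a cue sets the initial condition, and the state where the activity stops is read out as the memory \cite{Amari,Hopfield82}. For a finite symmetric network, a Lyapunov function guarantees the approach to equilibria \cite{Hopfield84}. It does not say how long this takes or how far the state travels.

The question matters above the critical load $\alpha\simeq0.14$, where the landscape is glassy \cite{AGS,Kuhn}. Mean-field glasses typically \emph{age}: however long one waits, an infinite system still has a macroscopic distance to travel \cite{CK}. Aging has been proved for a spherical model \cite{BDG} and observed numerically in the Hopfield model \cite{Montemurro}. It can coexist with memory of the initial state \cite{Folena}. In overloaded networks of graded units, accurate recall can also be merely transient \cite{Clark}.

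Vinci, Galluzzi and Mattia \cite{VGM} recently studied recurrent neural networks (RNNs) of graded units in which the Hebbian self-coupling $g\alpha$ is kept. Their simulations show recall states and glassy states coexisting far above the critical load. The recall region is bounded by $1/g\simeq\alpha$, a line that they associate with the bistability of single units \cite{Stern}. Simulations at finite size, however, cannot distinguish convergence from slow aging.

Here we prove that for $g\alpha>1$ the infinite network converges, at every load and from a random cue of any strength, including an uninformative one. The long-time results known to us for mean-field dynamics of this kind rely on spherical symmetry \cite{BDG,Sellke}, or on convexity or an assumed exponential convergence \cite{CCM}. We use none of these. We show instead that each unit changes state only finitely often, and that this forces the whole activity to stop.

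\section{Hebbian RNNs with bistable units}

Let $\mathbf\Xi\in\{-1,1\}^{N\times P}$ have independent uniform entries, with columns $\ket{\xi_\mu}$ and $P/N\to\alpha\in(0,\infty)$. We measure time in units of the decay time and move the gain $g$ from the current to the transfer function. The model of Ref.~\cite{VGM} then reads
\begin{equation}
\ket{\dot r}=\ket{\phi(h)}-\ket r,\qquad \ket h=\frac1N\mathbf\Xi\mathbf\Xi^\intercal\ket r,\qquad \phi(h)=\tanh(gh).
\label{eq:rnn}
\end{equation}
As shown there, the overlaps $\vec m=\mathbf\Xi^\intercal\ket r/N$ follow the gradient flow $\dot{\vec m}=-\nabla E$ of
\begin{equation}
E(\vec m)=\frac12|\vec m|^2-\frac1{gN}\sum_{i=1}^N\log\cosh(gh_i).
\label{eq:energy}
\end{equation}
An isolated unit obeys $\dot r=\tanh(g\alpha r)-r$, and is bistable exactly when $g\alpha>1$.

The initial state is $r_i(0)=\xi_{1i}\sigma_i$. The signs $\sigma_i$ are independent of each other and of $\mathbf\Xi$, with mean $m_0\in[0,1]$. Thus $m_0=1$ is the pattern itself and $m_0=0$ is a random state.

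\begin{theorem}\label{thm:main}
Let $\alpha>0$, $g\alpha>1$ and $m_0\in[0,1]$. For every $\varepsilon>0$ there is a time $T_\varepsilon$, independent of $N$, for which \emph{(i)} and \emph{(ii)} hold with probability tending to one as $N\to\infty$.
\begin{enumerate}
\item[(i)] \emph{No aging.} For each fixed $T>T_\varepsilon$,
\[
\frac1N\sum_{i=1}^N[r_i(t)-r_i(s)]^2\le\varepsilon\qquad\text{for all }s,t\in[T_\varepsilon,T].
\]
\item[(ii)] \emph{Stability.} For each fixed $t\ge T_\varepsilon$, the Hessian of $E$ at $\vec m(t)$ has at most $\varepsilon N$ eigenvalues below $-\varepsilon$.
\end{enumerate}
Moreover, with limits in $N$ taken in probability:
\begin{enumerate}
\item[(iii)] \emph{Recall and glassy states.} The limit $\lim_t\lim_NN^{-1}\sum_ir_i(t)^2$ is positive. The limit $\lim_t\lim_Nm_1(t)$ is positive if $m_0>0$ and zero if $m_0=0$.
\end{enumerate}
\end{theorem}

From now on $g\alpha>1$. The letters $c,C$ denote positive constants that depend only on $(g,\alpha,m_0)$ and may change from line to line. We write $\|\cdot\|$ for the $L^2$ norm of a random variable.

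\section{Cooperative single-unit dynamics}

For $N\to\infty$, a typical unit multiplied by its pattern bit $\xi_{1i}$ follows the dynamical mean-field equation
\begin{equation}
\dot r=\phi(h)-r,\qquad h=m+\eta+\alpha Y,\qquad Y(t)=r(t)+\int_0^tG(t,s)r(s)\,ds,
\label{eq:unit}
\end{equation}
with $r(0)=\sigma$. Here $\sigma$ is a sign of mean $m_0$, and $\eta$ is an independent centered Gaussian process with continuous paths. The function $m$ and the kernel $G$ are deterministic.

Put $D(t)=\phi'(h(t))$ and $(A\circ B)(t,s)=\int_s^tA(t,u)B(u,s)\,du$. The derivative $\rho(t,s)$ of $r(t)$ with respect to $\eta(s)$ solves
\begin{equation}
\rho(t,s)=e^{s-t}D(s)+\alpha\int_s^te^{u-t}D(u)\,(\rho+G\circ\rho)(u,s)\,du .
\label{eq:rho}
\end{equation}
Self-consistency requires
\begin{equation}
R=\E\rho,\qquad G=R+R\circ G,\qquad m=\E r,\qquad \E[\eta(t)\eta(s)]=\alpha\E[Y(t)Y(s)].
\label{eq:self}
\end{equation}
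Equations of this form are standard in physics \cite{Coolen,Clark}. Appendix~\ref{app:dmft} proves the following properties.

\begin{proposition}\label{prop:dmft}
Equations \eqref{eq:unit}--\eqref{eq:self} have a solution with $\rho,R,G$ bounded on bounded time intervals, such that:
\begin{enumerate}
\item[(a)] On every $[0,T]$, the empirical law of the paths $(\xi_{1i}r_i,\xi_{1i}h_i)$ converges in probability to the law of $(r,h)$, in the quadratic Wasserstein distance.
\item[(b)] The quantities $\rho$, $R$, $G$, $m$ and $\E[r(t)r(s)]$ are nonnegative. If $m_0=0$, then $m\equiv0$.
\item[(c)] The dissipation $\Delta(W)=\int_W(\|\dot r\|^2+\|\dot h\|^2)\,dt$ satisfies $\Delta([0,\infty))<\infty$.
\end{enumerate}
\end{proposition}

By (b), the variables $r(t)$, $Y(t)$ and $h(t)$ are nondecreasing functions of $\sigma$ and of the path $\eta$. In this sense the single-unit dynamics is cooperative, although the network is frustrated.

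It is useful to write Eq.~\eqref{eq:self} in operator form. The map $Y(t)\mapsto\eta(t)/\sqrt\alpha$ preserves inner products. Given $f\in L^2$, project it on the closed span of the $Y(t)$, apply this isometry and divide by $\sqrt\alpha$. The result is a centered Gaussian variable $Z_f$ with
\begin{equation}
c_f(t):=\E[Z_f\eta(t)]=\E[fY(t)],\qquad \|Z_f\|\le\frac{\|f\|}{\sqrt\alpha},\qquad \eta(t)=\alpha Z_{Y(t)} .
\label{eq:Z}
\end{equation}
Let $\Pi$ be the adjoint of $f\mapsto Z_f$. For a Lipschitz functional $F$ of $\eta$, Gaussian integration by parts gives
\begin{equation}
\E[f\,\Pi F]=\E[Z_fF]=\E[\partial_{c_f}F],
\label{eq:ibp}
\end{equation}
where $\partial_{c_f}$ is the derivative along the shift of $\eta$ by $c_f$. Hence
\begin{equation}
\Pi1=0,\qquad \Pi\eta(t)=Y(t),\qquad \Pi r(t)=\int_0^tR(t,s)Y(s)\,ds=Y(t)-r(t).
\label{eq:Pi}
\end{equation}
Thus $m(t),Y(t),\eta(t),h(t)$ are images of $r(t)$ under bounded linear maps that do not depend on $t$. In particular $\|\dot r\|+\|\dot h\|\le C\|r\|$, so $\|r(t)\|$ never vanishes. Since $\ddot r=D\dot h-\dot r$ is bounded in $L^2$, part (c) also gives $\|\dot r(t)\|\to0$.

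\section{Escape from the unstable zone}

Put $\lambda=(g\alpha-1)/2$ and choose $h_0>0$ so that
\begin{equation}
\alpha[g-\phi'(h)]\le\lambda/5\qquad\text{for }|h|\le2h_0 .
\label{eq:zone}
\end{equation}
In this zone $\alpha\phi'\ge1+\lambda$. For a time interval $W$, let $U_W$ be the event that $|h|\le2h_0$ throughout $W$.

\begin{lemma}\label{lem:escape}
We have $\inf_t\|r(t)\|>0$ and $\PP(U_W)\le Ce^{-\lambda|W|}$. Moreover, $\PP(|h(t)|\le h_0)\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Let $W=[s,s+\ell]$ with $\ell\ge1$, and let $u\in[s,s+1]$. On $U_W$ we have $\rho(u,u)\ge1/\alpha$, and Eq.~\eqref{eq:rho} gives $\partial_t\rho(t,u)\ge\lambda\rho(t,u)$. Therefore $R(s+\ell,u)\ge ce^{\lambda\ell}\PP(U_W)$. By Eq.~\eqref{eq:Pi} and the positivity of correlations,
\[
\E[r(s)\,\Pi r(s+\ell)]\ge ce^{\lambda\ell}\PP(U_W)\int_s^{s+1}\E[r(s)r(u)]\,du\ge ce^{\lambda\ell}\PP(U_W)\|r(s)\|^2,
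\]
where the last step uses $\|\dot r\|\le C\|r\|$. It follows that
\begin{equation}
\PP(U_W)\le Ce^{-\lambda\ell}\,\|r(s+\ell)\|/\|r(s)\| .
\label{eq:ratio}
\end{equation}

Fix $\ell$ with $Ce^{-\lambda\ell}\le1/4$. If $\|r(s)\|$ is below a small constant, then $\sup_W|h|$ is small in $L^2$ and $\PP(U_W)\ge1/2$. In that case Eq.~\eqref{eq:ratio} gives $\|r(s+\ell)\|\ge2\|r(s)\|$. Since $\|r\|$ changes by a bounded factor in time $\ell$, it stays bounded away from zero. The second claim now follows from Eq.~\eqref{eq:ratio}.

Finally, Chebyshev's inequality gives $\PP(|h(t)|\le h_0)\le Ce^{-\lambda\ell}+C\ell\,\Delta([t,t+\ell])$. Let $t\to\infty$ and then $\ell\to\infty$.
\end{proof}

A \emph{switch} is an interval $[t_1,t_2]$ with $h(t_1)=-h(t_2)=\pm h_0$ and $|h|<h_0$ in its interior. Let $k(T)$ be the expected number of switches in $[0,T]$. It is finite for finite $T$, because each switch needs $\int|\dot h|\ge2h_0$. The next lemma says that few switches imply a small integrated response.

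\begin{lemma}\label{lem:direction}
If $T\le\infty$ and $k(T)<\infty$, there is $f_T\in L^2$ with $\E[f_Tr(t)]\ge1$ for all $t\le T$ and with $\Lambda_T:=\|f_T\|\le C[1+k(T)]$. Consequently, for $t\le T$,
\begin{equation}
|Y(t)|\le1+\int_0^tG(t,s)\,ds\le c_{f_T}(t)\le C\Lambda_T .
\label{eq:mass}
\end{equation}
\end{lemma}

\begin{proof}
Put $c_1=\phi(h_0)^2/4$. If $|h(s)|,|h(t)|>h_0$ and there is no switch between $s$ and $t$, then $\phi(h(s))\phi(h(t))\ge4c_1$. By Lemma~\ref{lem:escape} and $\|r-\phi(h)\|\to0$, there is $T_0$ such that
\[
\E[r(s)r(t)]\ge3c_1-2|k(t)-k(s)|\qquad(s,t\ge T_0).
\]
Choose one time from each nonempty set $\{t\in[T_0,T]:jc_1\le k(t)<(j+1)c_1\}$, and add a sufficiently fine grid of $[0,T_0]$. This gives at most $C[1+k(T)]$ times. Every $r(t)$ with $t\le T$ has correlation at least $c$ with the activity at one of them, and nonnegative correlation with the others. Take $f_T$ to be the sum of these activities divided by $c$. Equation~\eqref{eq:mass} follows from $|r|\le1$, $G\ge0$ and $\|Y\|\le C$.
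\end{proof}

\section{Finite number of switches}

For binary spins, a finite energy supply bounds the number of flips that release a fixed amount of energy \cite{NNS}. This argument fails for graded units. A switch of duration $\ell$ may dissipate only about $1/\ell$, if the input guides the unit along its unstable branch. Such trajectories are known as canards \cite{Canard}. Lemma~\ref{lem:escape} makes them unlikely in any given window, but there are infinitely many windows. We need a bound proportional to the dissipation.

Let $W$ be an interval of length $\ell$. Write $\Var_WF$ for the variance of a path $F$ under the uniform measure on $W$, and $\delta F$ for its mean over the second half of $W$ minus its mean over the first half. Let $\widehat W$ be the interval of length $\ell^2$ with the same right endpoint as $W$, intersected with $[0,\infty)$.

\begin{lemma}\label{lem:window}
There is $\ell_0$, independent of $T$, with the following property. If $W\subset[0,T]$ has length $\ell\ge\ell_0$ and $\Lambda_T\le\ell^2$, then
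\begin{equation}
\E[\one_{U_W}(\delta h)^2]\le\frac1{10}\E[\one_{U_W}\Var_Wh]+C\ell^{-1/2}\Delta(W)+Ce^{-\lambda\ell/2}\Delta(\widehat W).
\label{eq:window}
\end{equation}
\end{lemma}

The Cauchy--Schwarz inequality would give $\ell\Delta(W)$ on the right. The gain arises because the rest of the network is nearly stable. Its reaction to a rare unit therefore reinforces the motion of that unit, whereas a canard needs the opposite. The proof occupies Appendices~\ref{app:quiet} and \ref{app:rare}.

\begin{theorem}\label{thm:switch}
If $g\alpha>1$, then $k(\infty)<\infty$.
\end{theorem}

\begin{proof}
Fix $T<\infty$. For $\ell=2^j$, $j\in\mathbb Z$, define
\[
V_\ell=\frac1\ell\int_0^{(T-\ell)_+}\E\big[\one_{U_{[s,s+\ell]}}\Var_{[s,s+\ell]}h\big]\,ds .
\]
Since $\Var_Wh\le\ell\int_W\dot h^2$, Proposition~\ref{prop:dmft}(c) gives $V_\ell\le C\ell$.

Let $\ell_*$ be the smallest power of two above $\max(\ell_0,\sqrt{\Lambda_T})$. If $W',W''$ are the halves of $W$, then $U_W\subset U_{W'}\cap U_{W''}$ and
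\[
\Var_Wh=\tfrac12(\Var_{W'}h+\Var_{W''}h)+\tfrac14(\delta h)^2 .
\]
Integrating Eq.~\eqref{eq:window} over the position of $W$ gives $V_\ell\le\frac12V_{\ell/2}+\frac1{40}V_\ell+C\ell^{-1/2}$ for $\ell\ge\ell_*$. Thus $V_\ell\le0.6\,V_{\ell/2}+C\ell^{-1/2}$. As $0.6<2^{-1/2}$, we get $V_{2^j\ell_*}\le C\ell_*2^{-j/2}$ for $j\ge0$. Summing over all scales,
\begin{equation}
\sum_\ell\sqrt{V_\ell}\le C\sqrt{\ell_*}.
\label{eq:scales}
\end{equation}

For a switch $[t_1,t_2]$, put $v_\ell=\ell^{-1}\int\Var_{[s,s+\ell]}h\,ds$, the integral running over windows inside the switch. Tile $(t_1,t_2)$ by the maximal dyadic intervals $Q$ at distance at least $10|Q|$ from both endpoints. In this Whitney decomposition each length occurs a bounded number of times, and neighboring lengths are comparable.

For neighbors $Q,Q'$, take $\ell=4\max(|Q|,|Q'|)$. The windows of length $\ell$ that contain both lie inside the switch, and their left endpoints fill a set of measure at least $\ell/2$. The means of $h$ on $Q$ and $Q'$ therefore differ by at most $C\sqrt{v_\ell}$. Telescoping along the tiling gives
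\[
2h_0=|h(t_2)-h(t_1)|\le C\sum_\ell\sqrt{v_\ell}.
\]

Switches have disjoint interiors, so the expected sum of $v_\ell$ over all switches in $[0,T]$ is at most $V_\ell$. Minkowski's inequality and Eq.~\eqref{eq:scales} yield $2h_0\sqrt{k(T)}\le C\sqrt{\ell_*}$. By Lemma~\ref{lem:direction}, this means $k(T)\le C\sqrt{1+k(T)}$. Hence $k(T)$ is bounded uniformly in $T$.
\end{proof}

\section{Convergence to a fixed point}

Frozen signs could still leave room for aging inside the wells. The Gaussian tails of the cross-talk exclude this.

By Theorem~\ref{thm:switch}, Eq.~\eqref{eq:mass} holds for all times, so $|m+\alpha Y|\le B$ for a constant $B$. Together with Lemma~\ref{lem:escape}, the theorem gives
\begin{equation}
\PP\big(\eta(s)>B,\ \eta(t)<-B\big)\le\PP\big(h(s)h(t)<0\big)\longrightarrow0\qquad(s,t\to\infty).
\label{eq:corner}
\end{equation}
The standard deviation $b(t)=\|\eta(t)\|$ is bounded, and $b^2=\alpha\|Y\|^2\ge\alpha\|r\|^2\ge c$. For a Gaussian pair with such variances, Eq.~\eqref{eq:corner} forces the correlation coefficient to tend to one. Therefore $\eta(t)/b(t)$ converges in $L^2$ to some $\eta_*$. By the isometry, $Y(t)/b(t)$ converges to some $y$, with $\alpha Z_y=\eta_*$ and $\alpha\|y\|^2=1$. Setting $u=\eta_*+\alpha y$, we obtain
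\begin{equation}
\|h(t)-m(t)-b(t)u\|\to0 .
\label{eq:plane}
\end{equation}
Only the two numbers $m$ and $b$ can still drift.

Let $\Omega$ be the set of limit points of $(m(t),b(t))$. It is compact, connected and contained in $\{b>0\}$. Since $\|\dot r\|\to0$, Eq.~\eqref{eq:Pi} shows that its points satisfy
\begin{equation}
\E\phi(m+bu)=m,\qquad(1+\Pi)\phi(m+bu)=by .
\label{eq:fixed}
\end{equation}
Pairing the second equation with $\alpha y$ gives $\E[u\,\phi(m+bu)]=b$. Thus $\Omega$ consists of critical points of
\[
\mathcal E(m,b)=\tfrac12(m^2+b^2)-g^{-1}\E\log\cosh[g(m+bu)] .
\]
On the ray $m=xb$, a critical point obeys
\begin{equation}
1+x^2=b^{-1}\E\big[(x+u)\,\phi(b(x+u))\big].
\label{eq:ray}
\end{equation}
The right side has strictly negative derivative in $b$, so there is at most one root $b(x)>0$. The root minimizes $\mathcal E$ on the ray, hence $\mathcal E<0$ there. The corresponding points $(m,b)$ form a bounded set, because $m^2+b^2\le\E|m+bu|$.

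The map $(m,b)\mapsto\phi(m+bu)\in L^2$ is real analytic for $b>0$. Indeed, under a small complex perturbation of $(m,b)$, the argument stays away from the poles of $\phi$, uniformly in $u\in\mathbb R$. By the implicit function theorem, the set $O$ of slopes $x$ for which Eq.~\eqref{eq:ray} has a root is open, and $b(x)$ is analytic on it.

Suppose that $\Omega$ has more than one point. Then its slopes fill an interval. On this interval Eq.~\eqref{eq:fixed} holds and $\mathcal E$ is a negative constant. By analyticity, both facts extend to a whole component of $O$.

As $x$ approaches an end of this component, $b(x)\to0$. At a finite end this holds because the endpoint is not in $O$, and at an infinite end because $xb(x)$ is bounded. The second equation in \eqref{eq:fixed} and $\Pi1=0$ then give $\phi(m)\to0$. So $(m,b)\to(0,0)$ and $\mathcal E\to0$, a contradiction.

Hence $\Omega$ is a single point. By Eq.~\eqref{eq:plane}, $h(t)\to h_\infty$ and $r(t)\to r_\infty=\phi(h_\infty)$ in $L^2$. With Proposition~\ref{prop:dmft}(a), this proves Theorem~\ref{thm:main}(i).

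\section{Stability and recall}

\emph{Proof of Theorem~\ref{thm:main}(ii).} The Hessian of $E$ is $\mathbf I_P-\mathbf\Xi^\intercal\mathbf D\mathbf\Xi/N$, where $\mathbf D$ is diagonal with entries $\phi'(h_i)$. We use the following result \cite{MP,SC}. Let $\mathbf D$ be deterministic, with entries in $[0,g]$ whose empirical law tends to that of a variable $D^\flat$. Define
\begin{equation}
\mathcal F(w)=\frac1w+\E\frac{D^\flat}{1-\alpha wD^\flat},\qquad 0<w<\frac1{\alpha\sup D^\flat}.
\label{eq:F}
\end{equation}
Then the spectral law of $\mathbf\Xi^\intercal\mathbf D\mathbf\Xi/N$ converges. If $\mathcal F'(w)<0$, the limit has no mass above $\mathcal F(w)$.

Fix a large $\ell$. For all late $t$, Lemma~\ref{lem:quiet} of Appendix~\ref{app:quiet} applies to $[t-\ell^2,t]$. It gives $D^\flat$ and $w$ with $\|D(t)-D^\flat\|\le C/\ell$, $\mathcal F(w)=1+3/\ell$ and $\mathcal F'(w)<0$.

It remains to handle the dependence of $\mathbf D$ on $\mathbf\Xi$. Let $s_j$ be the singular values of $\mathbf D^{1/2}\mathbf\Xi/\sqrt N$, and put
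\[
\Theta(\mathbf D)=\frac1N\sum_j\big(s_j-\sqrt{1+3/\ell}\big)_+ .
\]
This function is convex and $C/N$-Lipschitz in $\mathbf\Xi$. By Talagrand's concentration inequality \cite{Talagrand,GZ}, it deviates from its mean by a fixed $\varepsilon'$ with probability at most $Ce^{-c\varepsilon'^2N^2}$. It is also $C$-Lipschitz in $\mathbf D^{1/2}$ for the root-mean-square distance of the diagonal entries. A union bound over a net of size $e^{O(N)}$ therefore makes the concentration uniform in $\mathbf D$.

It follows that $\Theta(\mathbf D(t))\le C\ell^{-1/2}$ with probability tending to one. Taking $\ell$ large in terms of $\varepsilon$ proves the claim. \qed

\medskip
\emph{Proof of Theorem~\ref{thm:main}(iii).} Lemma~\ref{lem:escape} gives $r_\infty\neq0$, and Proposition~\ref{prop:dmft}(b) covers $m_0=0$. Let $m_0>0$.

Denote by $\mathsf r_t(s,v)$ the solution of Eq.~\eqref{eq:unit} with initial value $s$ and with input $v$ in place of $m+\eta$, keeping $G$ fixed. It is odd and nondecreasing in $(s,v)$. By the symmetry of $\eta$,
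\[
A(t):=\E\,\mathsf r_t(1,\eta+m)=\tfrac12\E[\mathsf r_t(1,\eta+m)-\mathsf r_t(-1,\eta-m)]\ge e^{-t}.
\]
Monotonicity gives $|\E\,\mathsf r_t(-1,\eta+m)|\le A(t)$, and hence $m(t)\ge m_0A(t)>0$. Suppose that $m(t)\to0$. Then $A(t)\to0$ and $\E[r_\infty\mid\sigma]=0$.

Put $Y_\infty=(1+\Pi)r_\infty$, and take $f$ with $\E[fY_\infty]<0$. Then $c_f$ is eventually negative, so $m-\epsilon c_f\ge-m$ at all times if $\epsilon>0$ is small. The Cameron--Martin formula and monotonicity give
\[
\E\big[r(t)\big(1-e^{-\epsilon Z_f-\epsilon^2\|Z_f\|^2/2}\big)\big]
=\E[\mathsf r_t(\sigma,\eta+m)-\mathsf r_t(\sigma,\eta+m-\epsilon c_f)]\le2A(t).
\]
Let $t\to\infty$, divide by $\epsilon$ and let $\epsilon\to0$. We obtain $\E[f\,\Pi r_\infty]\le0$. Since this holds for every such $f$, the vector $\Pi r_\infty$ is a multiple of $Y_\infty$. As $r_\infty\ne0$, it follows that $\Pi r_\infty=\beta r_\infty$ for some number $\beta$.

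Pitt's theorem \cite{Pitt} states that nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. Let $K_s$ bound $\rho$ up to time $s$. Both $r(t)$ and $K_s\int_0^s\eta-r(s)$ are nondecreasing in $\eta$, so
\[
\Cov\big(r(t),r(s)\mid\sigma\big)\le K_s\int_0^s\E[r(t)\eta(u)\mid\sigma]\,du .
\]
Average over $\sigma$ and let $t\to\infty$. For $q(s)=\E[r_\infty r(s)]\ge0$, Eqs.~\eqref{eq:Z} and \eqref{eq:ibp} give
\[
q(s)\le K_s\alpha\beta\int_0^s\E[r_\infty Y(u)]\,du\le K'_s\int_0^sq(u)\,du,
\]
with $K'_s$ locally bounded. Gronwall's inequality yields $q\equiv0$. Letting $s\to\infty$ gives $r_\infty=0$, a contradiction. \qed

\section{Discussion}

For $g\alpha>1$, a large Hebbian network started from a random cue settles, to any prescribed accuracy, in a time that does not depend on its size. An informative cue leads to a recall state and an uninformative one to a glassy state, in agreement with the coexistence reported in Ref.~\cite{VGM}. For $1/g>(1+\sqrt\alpha)^2$ all activity decays, since $|\phi(h)|\le g|h|$ and the top eigenvalue of $\mathbf\Xi\mathbf\Xi^\intercal/N$ tends to $(1+\sqrt\alpha)^2$. The recall boundary thus lies between $\alpha$ and $(1+\sqrt\alpha)^2$, which confirms $1/g_c\simeq\alpha$ at large load.

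For binary units, remanence and frozen states have been studied by generating functionals and simulations \cite{GDM,Metz}. The value of states stabilized by self-couplings as memories has been questioned \cite{KS,Rocchi}. Theorem~\ref{thm:main} does not conflict with that criticism: it does not assert that the final overlap exceeds that of the cue, or that different cues reach the same fixed point.

Several questions remain open. We take $N\to\infty$ first, so rearrangements on time scales that grow with $N$ are not excluded. We obtain no rate of convergence, and we do not prove that the limiting Hessian spectrum touches zero. We also do not know whether the network ages for $\alpha\le1/g<(1+\sqrt\alpha)^2$. If it does, the glassy region contains a transition between aging and convergent dynamics.

\appendix

\section{Derivation of the single-unit dynamics}\label{app:dmft}

We use the discretization method of Ref.~\cite{CCM}. Multiply unit $i$ by $\xi_{1i}$. Then $h=m_1\one+\mathbf X\mathbf X^\intercal r$, where $\mathbf X$ is an $N\times(P-1)$ matrix of independent entries $\pm N^{-1/2}$, independent of $\sigma$. With probability tending to one, $\|\mathbf X\|_{\rm op}\le2+\sqrt\alpha$. We work on this event.

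\emph{Discrete time.} The Euler scheme with step $\epsilon<1$ is
\[
v^k=\mathbf X^\intercal r^k,\qquad h^k=m^k\one+\mathbf Xv^k,\qquad r^{k+1}=(1-\epsilon)r^k+\epsilon\phi(h^k).
\]
By induction and Lipschitz continuity, the empirical mean $m^k$ may be replaced by its deterministic limit.

We use the state evolution theorem for general first order methods \cite{CMW,Han}. It covers a fixed number of steps, matrices with independent sub-Gaussian entries, and coordinatewise maps with three bounded derivatives. In our case it states that the empirical laws of the iterates converge in probability, together with their second moments, to those of the scalar recursion
\[
v^k=\zeta^k+\sum_{l<k}\E\frac{\partial r^k}{\partial\eta^l}\,v^l,\qquad
h^k=m^k+\eta^k+\alpha\sum_{l\le k}\E\frac{\partial v^k}{\partial\zeta^l}\,r^l .
\]
Here $\zeta$ and $\eta$ are centered Gaussian and independent of $\sigma$, with $\E\zeta^k\zeta^l=\E r^kr^l$ and $\E\eta^k\eta^l=\alpha\E v^kv^l$. The first equation is linear. Solving it for $v$ gives the discrete form of Eqs.~\eqref{eq:unit}--\eqref{eq:self}.

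\emph{Positivity.} Since $\phi'\ge0$, induction on $k$ shows that the discrete $\rho,R,G$ are nonnegative. Thus $r^k$ is an odd nondecreasing function of $\sigma$ and of the inputs $m^l+\eta^l$, $l<k$.

If $m^l\ge0$ for $l<k$, these arguments stochastically dominate their negatives, so $m^k\ge0$. If $m_0=0$, the same induction gives $m^k=0$. If $\E r^lr^{l'}\ge0$ for $l,l'<k$, then the $\eta^l$ have nonnegative covariances. Pitt's theorem, together with the independence of $\sigma$, gives $\E r^kr^l\ge m^km^l\ge0$. This proves (b) in discrete time.

\emph{Continuous time.} The vector field is Lipschitz uniformly in $N$. On $[0,T]$, the Euler errors in $r$ and $h$ are therefore $O(\epsilon)$ in root mean square, and the time derivatives of their linear interpolations are $O(1)$. An error path $a_i$ starts at zero, so $\sup_ta_i^2\le2\int|a_i\dot a_i|$. Hence $N^{-1}\sum_i\sup_ta_i^2=O(\epsilon)$. The discrete path laws thus form a Cauchy family in the Wasserstein distance, and their limit satisfies (a).

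The discrete kernels are dominated by those obtained with $D\equiv g$. For those, the equations are of convolution type. Their Laplace transforms are finite at a large enough argument, uniformly in small $\epsilon$. This bounds the kernels locally in $L^1$, and the linear Volterra equations then bound them pointwise.

Couple the discrete processes so that their paths converge in mean square. Then $D$ converges as well, and Gronwall's inequality shows that the kernels converge to the solution of Eq.~\eqref{eq:rho} and the first two equations of \eqref{eq:self}. Consequently $Y$ and $\eta=h-m-\alpha Y$ converge. Gaussianity, independence of $\sigma$, the remaining equations and (b) all pass to the limit.

\emph{Dissipation.} At finite $N$, the energy \eqref{eq:energy} stays bounded along the trajectory, so $\int_0^\infty|\dot{\vec m}|^2dt\le C$. Also $|\dot h|^2/N\le C|\dot{\vec m}|^2$. Passing to the limit in difference quotients gives $\int_0^\infty\|\dot h\|^2dt\le C$. The equation $\ddot r+\dot r=D\dot h$ gives the same bound for $\dot r$. This proves (c).

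\section{Stability in quiet windows}\label{app:quiet}

In this appendix and the next, $W\subset[0,T]$ has length $\ell$, with $\ell$ sufficiently large and $\Lambda_T\le\ell^2$. An event is \emph{rare} if its probability is at most $e^{-c\ell}$.

The window $\widehat W$ is \emph{quiet} if $\Delta(\widehat W)<e^{-\lambda\ell/2}$. Since $\dot r(0)\ne0$, we have $\Delta([0,1])>0$. A quiet window therefore does not contain time zero, and has full length $\ell^2$. Let $t_0$ be its left endpoint.

\begin{lemma}\label{lem:quiet}
If $\widehat W$ is quiet, there are $w\in[c,C]$ and a $C$-Lipschitz function $D^\flat\in[0,g]$ of $h(t_0)$ such that:
\begin{enumerate}
\item[(a)] Outside a rare event, $|D(t)-D^\flat|\le C/\ell$ for all $t\in\widehat W$.
\item[(b)] $1-\alpha wD^\flat\ge c/\ell$ everywhere.
\item[(c)] The function \eqref{eq:F} satisfies $\mathcal F(w)=1+3/\ell$ and $-w^2\mathcal F'(w)\ge c\ell^{-1/2}$.
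\end{enumerate}
\end{lemma}

\begin{proof}
Put $z=1/\ell$ and $\underline D=\inf_{\widehat W}D$. The event $\sup_{\widehat W}|D-D(t_0)|>z$ has probability at most $C\ell^4\Delta(\widehat W)$, so it is rare.

\emph{Comparison with constant slopes.} Iterate the equations for $\rho,R,G$ starting from zero, with $D(t)$ replaced by $\underline D$. The iterates increase, depend only on $t-s$, and stay below the true kernels on $\widehat W$. Their limits $\rho_0,R_0,G_0$ on $[0,\ell^2]$ solve
\[
\rho_0=\underline D\,\mathsf e+\alpha\underline D\,\mathsf e*(\rho_0+G_0*\rho_0),\qquad R_0=\E\rho_0,\qquad G_0=R_0+R_0*G_0,
\]
where $\mathsf e(\tau)=e^{-\tau}$. Write $|f|_1=\int_0^{\ell^2}f$ and $\hat f=\int_0^{\ell^2}e^{-z\tau}f(\tau)\,d\tau$. Equation~\eqref{eq:mass} gives $\E|\rho_0|_1\le|G_0|_1\le C\ell^2$. For nonnegative $f_1,f_2$,
\[
\widehat{f_1*f_2}\ge\hat f_1\hat f_2-e^{-\ell}|f_1|_1|f_2|_1 .
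\]
With $w_1=(1+\hat G_0)/(1+z)$ and $q=(1+z)\hat\rho_0$, the convolution equations therefore imply
\begin{align}
w_1^{-1}+\E q&\le1+z+C\ell^4e^{-\ell},\label{eq:lap1}\\
q&\ge\underline D(1+\alpha w_1q)-C\ell^2e^{-\ell}(1+|\rho_0|_1).\label{eq:lap2}
\end{align}
By Markov's inequality, the last term of Eq.~\eqref{eq:lap2} is at most $z$ outside a rare event. Outside the union of the two rare events,
\begin{equation}
(D(t_0)-2z)_+\le(\underline D-z)_+\le\frac q{1+\alpha w_1q}<\frac1{\alpha w_1}.
\label{eq:cap}
\end{equation}

Define
\[
D^\flat=\min\Big\{(D(t_0)-2z)_+,\ \frac{1-z}{\alpha w_1}\Big\}.
\]
Where Eq.~\eqref{eq:cap} holds, the cap removes at most a fraction $z$ of the first entry, which proves (a). There we also have $D^\flat/(1-\alpha w_1D^\flat)\le q$. Elsewhere this ratio is at most $g\ell$. Equation~\eqref{eq:lap1} now gives $\mathcal F(w_1)\le1+2z$.

\emph{Choice of $w$.} The function $\mathcal F$ is convex on $(0,w_1]$ and diverges at zero. Let $w<w_1$ be the smallest root of $\mathcal F=1+3z$, so that $\mathcal F'(w)<0$. Set
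\begin{equation}
X=\frac{\alpha wD^\flat}{1-\alpha wD^\flat},\qquad \kappa=\frac{\E X^2}\alpha,\qquad \Gamma=w\mathcal F(w)=1+\frac{\E X}\alpha .
\label{eq:X}
\end{equation}
Differentiation gives $-w^2\mathcal F'(w)=1-\kappa$. Thus $\kappa<1$, which is the analogue of the de Almeida--Thouless condition \cite{AT}. It implies $1\le\Gamma\le1+\alpha^{-1/2}$ and $w\in[c,C]$.

Put $d=w_1-w$. Since $\mathcal F(w)-1/w$ is convex,
\[
-z\ge\mathcal F(w_1)-\mathcal F(w)\ge-\frac{(1-\kappa)d}{w^2}+\frac{d^2}{w^2w_1},
\qquad\text{so}\qquad 1-\kappa\ge\frac{zw^2}d+\frac d{w+d}.
\]
Treating $d\le\sqrt z$ and $d>\sqrt z$ separately gives $1-\kappa\ge c\sqrt z$, which is (c). The same inequality gives $d\ge zw^2$. Hence $1-\alpha wD^\flat\ge1-w/w_1\ge cz$, which is (b).
\end{proof}

\section{Reaction field on rare units}\label{app:rare}

We prove Lemma~\ref{lem:window}. Write $U=U_W$ and $\Delta=\Delta(W)$. By Lemma~\ref{lem:escape}, $U$ is rare and the left side of Eq.~\eqref{eq:window} is at most $Ce^{-\lambda\ell}$. This settles the case where $\widehat W$ is not quiet.

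Assume that $\widehat W$ is quiet, and take $X,\kappa,\Gamma$ from Eq.~\eqref{eq:X}. By Lemma~\ref{lem:quiet}, $X$ is a $C\ell^2$-Lipschitz function of $h(t_0)$, with $0\le X\le C\ell$. Our aim is to show that the reaction on $U$ is nearly a positive multiple of the unit's own displacement:
\begin{equation}
\|\one_U\theta\|^2\le C\ell^{-1/2}\Delta,\qquad \theta:=\delta Y-\Gamma\,\delta r .
\label{eq:goal}
\end{equation}

\emph{An equation for $\theta$.} We have $\delta F=\int_W\varphi\dot F$, where $\varphi$ is the tent function of height one on $W$. Hence $\delta r,\delta h,\delta m,\delta\eta,\theta$ have norm at most $C\sqrt{\ell\Delta}$, while $\|\delta\dot r\|\le2\sqrt{\Delta/\ell}$.

Since $\delta r=\int_W\varphi D\dot h-\delta\dot r$ and $w/\Gamma=1+O(1/\ell)$, Lemma~\ref{lem:quiet}(a) gives
\[
\delta r=\frac{wD^\flat}\Gamma\,\delta h+\epsilon_1+\epsilon_2,\qquad \|\epsilon_1\|\le C\sqrt{\Delta/\ell},\qquad \|\epsilon_2\|\le C\sqrt{\ell\Delta},
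\]
with $\epsilon_2$ supported on a rare event. Insert
\begin{equation}
\delta h=\delta m+\delta\eta+\alpha\Gamma\,\delta r+\alpha\theta
\label{eq:dh}
\end{equation}
and solve for $\delta r$:
\[
\Gamma\,\delta r=\frac X\alpha(\delta m+\delta\eta)+X\theta+\Gamma(1+X)(\epsilon_1+\epsilon_2).
\]
Now apply $\Pi$. By Eq.~\eqref{eq:Pi}, the left side becomes $(\Gamma-1)\delta Y+\theta$. On the right, replacing $X$ by its mean in the first term gives exactly $(\Gamma-1)\delta Y$. These terms cancel, leaving
\begin{equation}
\theta=\Pi(X\theta+S),\qquad S=\frac{X-\E X}\alpha(\delta m+\delta\eta)+\Gamma(1+X)(\epsilon_1+\epsilon_2).
\label{eq:theta}
\end{equation}

\emph{Decoupling.} For $p\in L^2$, put $|p|_*=\sup_{s\le T}|c_p(s)|$. Let $F$ be $X$, $X^2$ or $XY(s)$ with $s\le T$, and let $H=h(t_0)+Y(s)$. The gradients of $h(t_0)$ and $Y(s)$ with respect to $\eta$ are positive measures on $[0,T]$, where $c_{f_T}\ge1$. Using Eq.~\eqref{eq:mass} and the bounds on $X$, we get
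\[
|\partial_{c_p}F|\le\ell^C|p|_*\,\partial_{c_{f_T}}H .
\]
Let $Z$ be any variable in the closed linear span of $\eta$. Integration by parts gives $\E\,\partial_{c_{f_T}}H=\E[Z_{f_T}H]\le C\ell^2$ and
\[
\E[|Z|\,\partial_{c_{f_T}}H]=\E[Z_{f_T}|Z|H]-\E[Z_{f_T}Z]\,\E[\operatorname{sgn}(Z)H]\le C\ell^2\|Z\| .
\]
One more integration by parts, now in $Z_p$, yields
\begin{equation}
|\E[Z_pF]|\le\ell^C|p|_*,\qquad \big|\E[Z_pZF]-\E[Z_pZ]\,\E F\big|\le\ell^C|p|_*\|Z\| .
\label{eq:decouple}
\end{equation}
Take $F=XY(s)$ in the first bound, and $F=X^2$, $Z=Z_p$ in the second. Then
\begin{equation}
|XZ_p|_*\le\ell^C|p|_*,\qquad \|XZ_p\|^2\le\kappa\|p\|^2+\ell^C|p|_*\|p\| .
\label{eq:contract}
\end{equation}
We also use that $\|\one_AZ\|\le C\,\PP(A)^{1/4}\|Z\|$ for any event $A$, because $Z$ is Gaussian.

\emph{A test function.} Let $f$ be any variable supported on $U$ with $\|f\|=1$. Equation~\eqref{eq:mass} gives $|f|_*\le C\ell^2\sqrt{\PP(U)}\le e^{-c\ell}$. Define
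\[
p_{-1}=0,\qquad p_{j+1}=f+XZ_{p_j},\qquad n=\lceil\ell^{3/4}\rceil .
\]
Since $\ell^{Cn}=e^{o(\ell)}$, for all $j\le n+1$ we have $\|p_j\|\le e^{o(\ell)}$ and, by Eq.~\eqref{eq:contract}, $|p_j|_*\le e^{-c\ell}$. The cross term $\E[fXZ_{p_j}]$ is also exponentially small, because $U$ is rare. Equation~\eqref{eq:contract} therefore gives
\[
\|p_{j+1}\|^2\le1+\kappa\|p_j\|^2+e^{-c\ell},\qquad \|p_{j+1}-p_j\|^2\le\kappa\|p_j-p_{j-1}\|^2+e^{-c\ell}.
\]
As $1-\kappa\ge c\ell^{-1/2}$, it follows that
\begin{equation}
\|p_n\|+\|XZ_{p_n}\|\le C\ell^{1/4},\qquad \|p_{n+1}-p_n\|\le Ce^{-c\ell^{1/4}} .
\label{eq:pn}
\end{equation}

Write $f=(p_{n+1}-p_n)+(p_n-XZ_{p_n})$. Pairing Eq.~\eqref{eq:theta} with $p_n$ gives
\[
\E[f\theta]=\E[(p_{n+1}-p_n)\theta]+\E[Z_{p_n}S].
\]
The first term is at most $Ce^{-c\ell^{1/4}}\sqrt{\ell\Delta}$ in absolute value. In the second, the part containing $X-\E X$ is at most $e^{-c\ell}\sqrt\Delta$ by Eq.~\eqref{eq:decouple}. The part containing $\epsilon_2$ obeys the same bound, since its support is rare. By Eq.~\eqref{eq:pn}, the part containing $\epsilon_1$ is at most $C\ell^{1/4}\sqrt{\Delta/\ell}$. Taking the supremum over $f$ proves Eq.~\eqref{eq:goal}.

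\emph{Conclusion.} Write $\phi(h)=gh-\tilde\phi(h)$. By Eq.~\eqref{eq:zone}, $\tilde\phi$ has Lipschitz constant at most $\lambda/(5\alpha)$ in the unstable zone. Since $(\delta F)^2\le4\Var_WF$ for any path $F$, on $U$ we have
\[
|\delta\tilde\phi(h)|\le\frac{2\lambda}{5\alpha}\sqrt{\Var_Wh}.
\]
Substituting $\delta r=\delta\phi(h)-\delta\dot r$ into Eq.~\eqref{eq:dh} gives
\[
(\alpha\Gamma g-1)\,\delta h=\alpha\Gamma\,\delta\tilde\phi(h)+\mathcal R,\qquad \mathcal R=\alpha\Gamma\,\delta\dot r-\delta m-\delta\eta-\alpha\theta .
\]
The constant $\delta m$ and the Gaussian variable $\delta\eta$ have norm at most $e^{-c\ell}\sqrt\Delta$ on $U$. With Eq.~\eqref{eq:goal}, this gives $\|\one_U\mathcal R\|^2\le C\ell^{-1/2}\Delta$.

Finally, $\Gamma\ge1$ implies $\alpha\Gamma g-1\ge2\lambda\Gamma$. Hence $|\delta h|\le\frac15\sqrt{\Var_Wh}+C|\mathcal R|$ on $U$. Squaring and taking expectations proves Eq.~\eqref{eq:window}. \qed

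\begin{thebibliography}{99}
\bibitem{Amari} S.-I. Amari, IEEE Trans. Comput. \textbf{C-21}, 1197 (1972).
\bibitem{Hopfield82} J. J. Hopfield, Proc. Natl. Acad. Sci. USA \textbf{79}, 2554 (1982).
\bibitem{Hopfield84} J. J. Hopfield, Proc. Natl. Acad. Sci. USA \textbf{81}, 3088 (1984).
\bibitem{AGS} D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. Lett. \textbf{55}, 1530 (1985).
\bibitem{Kuhn} R. K\"uhn, S. B\"os, and J. L. van Hemmen, Phys. Rev. A \textbf{43}, 2084 (1991).
\bibitem{CK} L. F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. \textbf{71}, 173 (1993); J. Phys. A \textbf{27}, 5749 (1994).
\bibitem{BDG} G. Ben Arous, A. Dembo, and A. Guionnet, Probab. Theory Relat. Fields \textbf{120}, 1 (2001).
\bibitem{Montemurro} M. A. Montemurro, F. A. Tamarit, D. A. Stariolo, and S. A. Cannas, Phys. Rev. E \textbf{62}, 5721 (2000).
\bibitem{Folena} G. Folena, S. Franz, and F. Ricci-Tersenghi, Phys. Rev. X \textbf{10}, 031045 (2020).
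\bibitem{Clark} D. G. Clark, \emph{Transient dynamics of associative memory models}, arXiv:2506.05303.
\bibitem{VGM} G. V. Vinci, A. Galluzzi, and M. Mattia, \emph{Beyond catastrophic forgetting in associative networks with self-interactions}, arXiv:2504.04560.
\bibitem{Stern} M. Stern, H. Sompolinsky, and L. F. Abbott, Phys. Rev. E \textbf{90}, 062710 (2014).
\bibitem{Sellke} M. Sellke, \emph{The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses}, Commun. Pure Appl. Math. \textbf{77} (2024).
\bibitem{CCM} M. Celentano, C. Cheng, and A. Montanari, \emph{The high-dimensional asymptotics of first order methods with random data}, arXiv:2112.07572.
\bibitem{Coolen} A. C. C. Coolen, \emph{Statistical mechanics of recurrent neural networks II: Dynamics}, arXiv:cond-mat/0006011.
\bibitem{NNS} S. Nanda, C. M. Newman, and D. L. Stein, Amer. Math. Soc. Transl. Ser. 2 \textbf{198}, 183 (2000).
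\bibitem{Canard} E. Beno\^it, J.-L. Callot, F. Diener, and M. Diener, Collect. Math. \textbf{32}, 37 (1981).
\bibitem{MP} V. A. Marchenko and L. A. Pastur, Math. USSR Sb. \textbf{1}, 457 (1967).
\bibitem{SC} J. W. Silverstein and S.-I. Choi, J. Multivariate Anal. \textbf{54}, 295 (1995).
\bibitem{Talagrand} M. Talagrand, Ann. Probab. \textbf{24}, 1 (1996).
\bibitem{GZ} A. Guionnet and O. Zeitouni, Electron. Commun. Probab. \textbf{5}, 119 (2000).
\bibitem{Pitt} L. D. Pitt, Ann. Probab. \textbf{10}, 496 (1982).
\bibitem{GDM} E. Gardner, B. Derrida, and P. Mottishaw, J. Phys. (Paris) \textbf{48}, 741 (1987).
\bibitem{Metz} F. L. Metz and W. K. Theumann, \emph{Instability of frozen-in states in synchronous Hebbian neural networks}, arXiv:0805.1839.
\bibitem{KS} I. Kanter and H. Sompolinsky, Phys. Rev. A \textbf{35}, 380 (1987).
\bibitem{Rocchi} J. Rocchi, D. Saad, and D. Tantari, \emph{High storage capacity in the Hopfield model with auto-interactions: stability analysis}, arXiv:1704.07741.
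\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu, \emph{The estimation error of general first order methods}, in Proc. Conference on Learning Theory (2020).
\bibitem{Han} Q. Han, \emph{Entrywise dynamics and universality of general first order methods}, arXiv:2406.19061, Secs. 2 and 3.
\bibitem{AT} J. R. L. de Almeida and D. J. Thouless, J. Phys. A \textbf{11}, 983 (1978).
\end{thebibliography}

\end{document}
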